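# Trading Off Oracle Budgets for Exact Solutions: Tight Bounds for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Falck and Orton (2022) solve a linear program with $n$ constraints to accuracy $\varepsilon$ using $O((\rho/\varepsilon)^{(B+1)/B}\ln n)$ oracle calls. Their oracle has width $\rho$ and makes the expected *minimum* slack of $B$ sampled constraints nonnegative. We determine the optimal number of calls, up to absolute constants, for all $2\le B\le n$ and $0\le\varepsilon\le\rho/4$. It is $\Theta(\frac{\rho}{\varepsilon}\log_B\frac{n\varepsilon}{\rho})$ when $\varepsilon/\rho\ge B/n$, and $\Theta(n/B)$ for every smaller $\varepsilon$, including $\varepsilon=0$. Thus pairs of constraints already give an *exact* solution in $O(n)$ calls, whereas no finite number of calls suffices when $B=1$. Next, we determine the optimal number of calls when the oracle solves its subproblem to optimality and returns Lagrange multipliers. Over a wide range of accuracies the answer is then $\Theta(\sqrt{(n/B)\ln(\rho/\varepsilon)})$. Our algorithms are deterministic, and our lower bounds hold for all randomized algorithms.

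## 1 Introduction

Lagrangian relaxation solves a feasibility problem through a sequence of easier ones. An instance consists of a matrix $A\in\mathbb R^{n\times m}$, a vector $b\in\mathbb R^n$ and a nonempty convex set $P\subseteq\mathbb R^m$. Write $v(x)=Ax-b$ for the vector of slacks. To *solve the instance to accuracy* $\varepsilon\ge0$ is to output some $x\in P$ with $v(x)\ge-\varepsilon$ in every coordinate, or to declare correctly that no $x\in P$ has $v(x)\ge0$. Multiplicative weights does this with an oracle that satisfies one weighted average of the constraints at a time (Plotkin et al., 1995; Arora et al., 2012).

Falck and Orton (2022, Section 5) introduced a stronger oracle as an application of online learning with a budget of $B$ arms per round. For a distribution $d$ on $[n]^B$, let
$$F_d(v)=\mathbb E_{S\sim d}\Big[\min_{i\in S}v_i\Big].$$

**Definition 1 (Falck and Orton).** Given $d$, a *$(\rho,B)$-bounded oracle* either returns $x\in P$ with $F_d(v(x))\ge0$ and $\|v(x)\|_\infty\le\rho$, or correctly reports that no $x\in P$ has $F_d(v(x))\ge0$.

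Several familiar subproblems have this form:

1. For $B=1$, it is the usual Lagrangian relaxation.
2. For $B=2$, the identity $\min(v_i,v_j)=\frac12(v_i+v_j)-\frac12|v_i-v_j|$ makes $F_d$ a linear objective with a weighted $\ell_1$ penalty.
3. When $d$ is a point mass, it is the original problem restricted to $B$ constraints.

Throughout the paper we put
$$K=\rho/\varepsilon,\qquad M=n/B,$$
with $K=\infty$ when $\varepsilon=0$. An algorithm knows $A$ and $b$, and has access to $P$ only through the oracle. Let $T^*$ be the least number of calls with which a randomized algorithm succeeds with probability at least $2/3$, on every instance and with every valid oracle.

Falck and Orton prove $T^*=O(K^{(B+1)/B}\ln n)$, which suggests that each increase in budget buys a better exponent. How many calls does a budget of $B$ actually save?

### 1.1 Contributions

**Bounded oracles:** For all $2\le B\le n$ and $4\le K\le\infty$, we prove that $T^*=\Theta(\Phi)$, where
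$$
\Phi=\begin{cases}K\log_B(n/K)&\text{if }K\le M,\\ M&\text{if }K\ge M.\end{cases}\tag{1}
$$
The exponent $(B+1)/B$ can therefore be replaced by $1$ as soon as $B\ge2$. At low accuracy, further budget saves exactly a factor of order $\ln B$. Once $K$ reaches $n/B$, extra accuracy is free: $\Theta(n/B)$ calls are necessary and sufficient for an exact solution, whatever the width, dimension or conditioning of the instance.

**Optimizing oracles:** A solver for the subproblem would typically maximize $F_d(v(x))$ and also supply optimal multipliers. Let $T^*_{\rm opt}$ be the number of calls needed with such an oracle (Definition 2). For the same parameters we prove that $T^*_{\rm opt}=\Theta(\Phi_{\rm opt})$, where
$$
\Phi_{\rm opt}=\begin{cases}\dfrac{K\ln n}{\ln(BK\ln n)}&\text{if }K<\sqrt M,\\[2ex] \min\Big\{M,\ \sqrt{M\ln\big(eK/\sqrt M\big)}\Big\}&\text{if }K\ge\sqrt M.\end{cases}\tag{2}
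$$
Theorems 2 and 7 give the upper bounds, and Theorem 9 gives both lower bounds. All implied constants are absolute. Table 1 shows the case $B=2$.

**Table 1:** Optimal number of calls for $B=2$, up to constants.

| Range of $K=\rho/\varepsilon$ | Bounded oracle | Optimizing oracle |
|---|---|---|
| $4\le K\le\sqrt n$ | $K\ln n$ | $K\ln n/\ln(K\ln n)$ |
| $\sqrt n\le K\le n$ | $K\ln(2n/K)$ | $\sqrt{n\ln(2K/\sqrt n)}$ |
| $n\le K\le e^n$ | $n$ | $\sqrt{n\ln K}$ |
| $e^n\le K\le\infty$ | $n$ | $n$ |

**Techniques:** A regret bound controls the error of the average answer by the regret divided by the number of rounds, and this never reaches zero. We instead track all candidate certificates of infeasibility and query the one of largest entropy. Each answer lowers this entropy by a fixed amount, even when $\varepsilon=0$. We then show that an optimizing oracle can simulate a bounded oracle of larger budget at an *additive* cost in calls. A single random forest construction shows that both algorithms are optimal.

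### 1.2 Relation to prior work

Bhaskara et al. (2023) showed that keeping the better of two experts gives regret $O(\ln n)$, independently of the horizon. Substituting their algorithm into the reduction of Falck and Orton gives $O(K\ln n)$ calls for $B\ge2$. Cutting-plane methods applied to the dual give $O(n\ln(nK))$ calls already for $B=1$ (Vaidya, 1996). These are the best earlier upper bounds we know of, and both diverge as $\varepsilon\to0$.

Exact solutions are available in other models. With a separation oracle, the number of calls depends on a condition measure (Dadush et al., 2022). Constraint sampling needs subproblems whose size grows with the dimension (Clarkson, 1995; Assadi et al., 2019).

For $B=1$, Klein and Young (2015) proved that the $\ln(n)/\varepsilon^2$ dependence is necessary for packing and covering programs when $n$ is large. We know of no earlier lower bound for $B\ge2$. Guan (2026) obtains lower bounds for bandits with several probes by hiding one arm. Our construction hides many paths in a forest, and its version for optimizing oracles adapts the chains of affine functions used by Nemirovski (1994).

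Our algorithms also build on known ideas:

- Maximizing entropy subject to all past answers is the principle of totally corrective boosting (Warmuth et al., 2006).
- Tsallis entropy, and the tuning of its exponent, come from the bandit literature (Audibert and Bubeck, 2009; Kwon and Perchet, 2016).
- Lemma 3 is a relative of the reverse prophet inequality of Bhaskara et al. Our sampling distribution differs from theirs, and the difference is what gives exact termination.
- Lemma 6 uses the serious and null steps of bundle methods (Kiwiel, 1990). It is close in spirit to acceleration with ball oracles (Carmon et al., 2020; Adil et al., 2024).

The only outside result used in the proofs is the minimax theorem: a bi-affine function on a product of two nonempty compact convex sets in finite dimension has a saddle point.

## 2 Follow the Flattest Certificate

We rescale so that $\rho=1$. Let $\Delta$ be the set of probability vectors on $[n]$, and write $q(E)=\sum_{i\in E}q_i$. As a point of comparison, we record that the classical oracle cannot solve even two constraints exactly.

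**Proposition 1.** *If $n=2$, $B=1$ and $\varepsilon=0$, then $T^*=\infty$.*

The obstacle is that the algorithm would have to guess a certificate of infeasibility exactly. When $B\ge2$, a rough guess is enough.

### 2.1 Turning budget into progress

For $p\in\Delta$, let $H=\{i:p_i\ge1/(8n)\}$, and let $u$ be uniform on $[n]$. The query $d(p)$ draws its first entry from $p$ conditioned on $H$. It draws the other $B-1$ entries from $(p+u)/2$, with all entries independent. Define
$$
\Lambda=\max\Big\{\frac76,\frac{\sqrt{B-1}}3\Big\},\qquad 
\mu=\max\Big\{\frac\varepsilon2,\frac1{8\Lambda n}\Big\},\qquad 
\alpha=1-\frac1{\max\{2,\ln(n\mu)\}},
$$
so that $\alpha\in[1/2,1)$. Our potential is the negative Tsallis entropy
$$\psi(q)=-\frac{1}{\alpha(1-\alpha)}\sum_{i=1}^nq_i^\alpha .$$

> **Algorithm 1: Follow the Flattest Certificate, FFC$(B,\varepsilon)$**
>
> For $t=1,2,\dots$:
> 1. Let $C_t=\{q\in\Delta:\langle q,v(x_s)\rangle<-\varepsilon\text{ for all }s<t\}$.
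> 2. If $C_t$ is empty, output a convex combination $x$ of $x_1,\dots,x_{t-1}$ with $v(x)\ge-\varepsilon$.
> 3. Otherwise let $p_t$ minimize $\psi$ over the closure of $C_t$.
> 4. Query $d(p_t)$. If the oracle finds no point, output "infeasible". Otherwise call its answer $x_t$.

**Theorem 2.** *Let $2\le B\le n$. The following hold even if the coordinates of $v$ are arbitrary concave functions on $P$.*

*(a) If $1\le K\le M$, then FFC solves the instance to accuracy $\varepsilon$ in $O(K\log_B(n/K))$ calls.*

*(b) FFC$(2,0)$, applied to groups of constraints, solves the instance exactly in $O(n/B)$ calls. No bound on the width is needed.*

The proof has three steps. For a query $d$ and a set $E\subseteq[n]$, let $\mathrm{hit}_d(E)$ be the probability that $S\sim d$ has an entry in $E$, and let $\mathrm{miss}_d(E)=1-\mathrm{hit}_d(E)$. The first step compares $d(p)$ with a single draw from $p$.

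**Lemma 3.** *For $d=d(p)$ and every nonempty $E\subseteq[n]$:*

*(i) $\mathrm{hit}_d(E)\ge1/(2n)$. Moreover, if $\mathrm{miss}_d(E)>0$ then $p(E^c)\ge1/(8n)$.*

*(ii) Either $\mathrm{hit}_d(E)\ge\Lambda\,p(E)$ or $\mathrm{miss}_d(E)\le p(E^c)/\Lambda$.*

The second step shows that a certificate which survives the answer must differ from $p$ by a factor $\Lambda$ on a set of appreciable mass. Part (i) keeps that mass bounded below when $\varepsilon=0$.

**Lemma 4.** *Let $p,q\in\Delta$ have positive entries, and let $v\in[-1,1]^n$ be non-constant. Suppose that $F_{d(p)}(v)\ge0$ and $\langle q,v\rangle\le-\varepsilon$. Then some nonempty $E\subseteq[n]$ satisfies*
$$q(E)\ge\max\{\Lambda p(E),\mu\}\qquad\text{or}\qquad p(E)\ge\Lambda\max\{q(E),\mu\}.\tag{3}$$

The third step converts this difference into progress. Let $D(q,p)=\psi(q)-\psi(p)-\langle\nabla\psi(p),q-p\rangle$.

**Lemma 5.** *There is an absolute constant $c>0$ such that $D(q,p)\ge c\,\mu^\alpha\ln B$ whenever $p,q\in\Delta$ have positive entries and (3) holds for some $E$.*

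Dividing the range of $\psi$ by this progress gives part (a), and also gives $O(n)$ calls when $B=2$ and $\varepsilon=0$. For part (b), we treat the minimum slack in a group of about $B/2$ constraints as one concave constraint.

**Comment on computation:** We count oracle calls only and allow exact real computation between them. Each query is a product distribution described by $2n$ numbers. Steps 2 and 3 are convex programs that involve only the past answers.

## 3 Generalized bounds for optimizing oracles

Let $Q_d\subseteq\Delta$ be the set of vectors $\mathbb E_{S\sim d}[\pi_S]$, where each $\pi_S\in\Delta$ is supported on the entries of $S$. Then
$$F_d(v)=\min_{y\in Q_d}\langle y,v\rangle,$$
so $Q_d$ is the set of multipliers for the subproblem. In this model $P$ is compact, and we write
$$h(y)=\max_{x\in P}\langle y,v(x)\rangle .$$
Any $y\in\Delta$ with $h(y)<0$ certifies infeasibility.

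**Definition 2.** Given $d$, a *$(\rho,B)$-optimizing oracle* returns $x\in P$ and $y\in Q_d$ with $F_d(v(x))=h(y)$ and $\|v(x)\|_\infty\le\rho$.

The equality says that $(x,y)$ is a saddle point of $\langle y,v(x)\rangle$ on $P\times Q_d$. In particular $x$ maximizes $F_d(v(\cdot))$, so an optimizing oracle can serve as a bounded oracle.

To do better, we run the algorithm of Section 2 with a budget about $\lambda$ times larger than the one available. We send the oracle a random $1/\lambda$ fraction of each large query, together with one index drawn from a stored multiplier $y$. Either the answer is valid for the whole large query, or its multiplier improves on $y$.

For $B'\ge2$ and $K'\ge1$, let $U(B',K')$ be the better of the call bounds in Theorem 2 for these parameters. One call suffices when $B'\ge n$, so in all cases
$$U(B',K')=O\big(\min\{K'(1+\log_{B'}n),\ 1+n/B'\}\big).\tag{4}$$

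**Lemma 6.** *Let $\rho=1$, $B\ge2$, $\tau\in[0,1]$ and $\delta\in(0,1]$, and let $\lambda\ge2$ be an integer. Suppose that some $y_0\in\Delta$ and the value $h(y_0)$ are known. With at most*
$$U\big(\lambda(B-1),4/\delta\big)+1+\lambda\ln\Big(1+\frac{2\max\{h(y_0)-\tau,0\}}{\delta}\Big)$$
*calls to an optimizing oracle, one can find either $x\in P$ with $v(x)\ge\tau-\delta$, or $y\in\Delta$ with known value $h(y)<\tau$.*

At high accuracy the cost is about $M/\lambda+\lambda\ln K$, and balancing the two terms gives $\sqrt{M\ln K}$. A preliminary phase sharpens the logarithm to the one in (2).

**Theorem 7.** *For $2\le B\le n$ and $4\le K\le\infty$, a deterministic algorithm solves the instance to accuracy $\varepsilon$ with $O(\Phi_{\rm opt})$ calls to a $(\rho,B)$-optimizing oracle.*

## 4 Lower bounds

We arrange the constraints as the leaves of $k$ trees with branching factor $r$ and depth $L$. A certificate of infeasibility is hidden on one leaf of each tree. Each answer violates the constraints below one node on the way to a hidden leaf.

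A query has only $B$ entries, while there are more than $kr/2$ candidates for the next node. The oracle can therefore usually answer after revealing just a few new nodes. To handle optimizing oracles, we also shrink successive answers geometrically, so that unrevealed points cannot beat the one returned.

**Lemma 8.** *Let $k,r,L$ be positive integers with $r\ge16B$ and $kr^L\le n$.*

*(a) If $K>2k$, then $T^*\ge kL/12$.*

*(b) If $K>2k\exp(8BkL/r)$, then $T^*_{\rm opt}\ge kL/12$.*

*Both bounds hold with $A$ the identity, $b=0$ and $P$ a polytope.*

Suitable choices of $k$, $r$ and $L$ match the upper bounds in every regime.

**Theorem 9.** *For $2\le B\le n$ and $4\le K\le\infty$, we have $T^*=\Omega(\Phi)$ and $T^*_{\rm opt}=\Omega(\Phi_{\rm opt})$.*

**Comment on the bounds:** The queries may be adaptive and arbitrarily correlated across their $B$ entries, and the output need not be a combination of the answers. Theorem 9 thus limits every use of these oracles, including every regret minimizer that could be substituted into the reduction of Falck and Orton.

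## 5 Conclusion

We determined the trade-off between budget, accuracy and number of calls for the oracle of Falck and Orton and for its optimizing version. Going from $B=1$ to $B=2$ makes exact solutions possible. With a bounded oracle, further budget saves a logarithmic factor at low accuracy and a linear factor at high accuracy.

Three questions remain open. (a) **Maximizers without multipliers:** An oracle that returns only an optimal $x$ needs between $\Omega(\Phi_{\rm opt})$ and $O(\Phi)$ calls. These bounds agree at $\varepsilon=0$, but are multipliers necessary for the square-root rate? (b) **Few variables:** How does the cost of an exact solution with $B=2$ depend on $m$ when $m\ll n$? (c) **Cheaper rounds:** Can $O(n/B)$ calls be achieved with nearly linear work between calls?

## Appendix A. Section 2: Follow the Flattest Certificate

**Proof of Proposition 1.** Take $v(x)=x$ and $q^*=(\xi,1-\xi)$, where $\xi$ is uniform on $(0,1)$. Let
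$$P_0=\{x\in[-1,1]^2:\langle q^*,x\rangle<0\},\qquad P_1=P_0\cup\{0\}.$$
Both sets are convex. Only $P_1$ is feasible, so no output is correct for both.

A query $d\ne q^*$ is linearly independent of $q^*$, so some rational point $x\in P_0$ has $\langle d,x\rangle>0$. In both instances, let the oracle return the first such point in a fixed enumeration.

Fix the algorithm's random choices. Only countably many queries can follow finite sequences of rational answers, and almost surely $q^*$ is not among them. The two runs then coincide. Hence the two success probabilities, averaged over $\xi$, sum to at most $1$. ∎

**Proof of Lemma 3.** Put $a=p(E)$ and $\nu=(p+u)/2$. We have $p(H)\ge7/8$ and
$$\mathrm{miss}_d(E)=p(E^c\mid H)\,(1-\nu(E))^{B-1},\qquad p(E^c\mid H)\le\tfrac87(1-a).$$

For (i), note that $\mathrm{hit}_d(E)\ge\nu(E)\ge1/(2n)$. If $\mathrm{miss}_d(E)>0$, then $E^c$ contains an element of $H$, so $p(E^c)\ge1/(8n)$.

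For (ii), it suffices to prove the statement for each of the two values in the definition of $\Lambda$.

*The value $7/6$.* If $a\ge1/2$, then $\nu(E)\ge1/4$, so $\mathrm{miss}_d(E)\le\frac87\cdot\frac34(1-a)=\frac67(1-a)$. If $a<1/2$, we use $p(E\mid H)\ge p(E\cap H)\ge a-u(E)/8$ to get
$$
\begin{aligned}
\mathrm{miss}_d(E)&\le\Big(1-a+\frac{u(E)}8\Big)(1-\nu(E))\\
&\le1-a-\frac{a+u(E)}4+\frac{u(E)}8\le1-\frac{5a}4 .
\end{aligned}
$$
Thus $\mathrm{hit}_d(E)\ge5a/4\ge7a/6$.

*The value $s/3$, where $s=\sqrt{B-1}\ge1$.* We have $(1-\nu(E))^{B-1}\le e^{-s^2a/2}\le2/(2+s^2a)$. If $a\ge1/s$, then $\mathrm{miss}_d(E)\le\frac87(1-a)\frac2s\le\frac3s(1-a)$. If $a<1/s$, then
$$\mathrm{hit}_d(E)\ge\frac{s^2a}{2+s^2a}\ge\frac{s^2a}{2+s}\ge\frac{sa}3 .\qquad∎$$

**Proof of Lemma 4.** Write $d=d(p)$, and let $v_-<v_+$ be the smallest and largest entries of $v$. For $s\in[v_-,v_+)$, the set $E_s=\{i:v_i\le s\}$ and its complement are both nonempty. We have
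$$F_d(v)=v_+-\int_{v_-}^{v_+}\mathrm{hit}_d(E_s)\,ds,\qquad \langle q,v\rangle=v_+-\int_{v_-}^{v_+}q(E_s)\,ds .$$
Since $F_d(v)-\langle q,v\rangle\ge\varepsilon$ and $0<v_+-v_-\le2$, some $E=E_s$ satisfies
$$q(E)\ge\mathrm{hit}_d(E)+\varepsilon/2.\tag{5}$$

Suppose first that $\mathrm{hit}_d(E)\ge\Lambda p(E)$. Then $q(E)\ge\Lambda p(E)$, and Lemma 3(i) gives $q(E)\ge1/(2n)+\varepsilon/2\ge\mu$. This is the first alternative in (3).

Otherwise Lemma 3(ii) and (5) give
$$p(E^c)/\Lambda\ \ge\ \mathrm{miss}_d(E)\ \ge\ q(E^c)+\varepsilon/2\ >\ 0,$$
where the last inequality uses the positivity of $q$. By Lemma 3(i), we also have $p(E^c)/\Lambda\ge1/(8\Lambda n)$. Hence $E^c$ satisfies the second alternative in (3). ∎

**Proof of Lemma 5.** Put $a=p(E)$, $z=q(E)$, $Z=\max\{a,z\}$ and $w(s)=(1-s)p+sq$. For $i\in E$ and $s\in[0,1]$ we have $w_i(s)\le Z$. Taylor's formula and the Cauchy–Schwarz inequality give
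$$
\begin{aligned}
D(q,p)&=\int_0^1(1-s)\sum_{i=1}^n\frac{(q_i-p_i)^2}{w_i(s)^{2-\alpha}}\,ds\\
&\ge Z^{\alpha-1}\int_0^1(1-s)\sum_{i\in E}\frac{(q_i-p_i)^2}{w_i(s)}\,ds\\
&\ge Z^{\alpha-1}\int_0^1\frac{(1-s)(z-a)^2}{(1-s)a+sz}\,ds
\;=\;Z^{\alpha-1}\Big(z\ln\frac za-z+a\Big).
\end{aligned}
$$

Under the first alternative in (3), the last expression equals $z^\alpha(\ln R-1+1/R)$, with $R=z/a\ge\Lambda$ and $z\ge\mu$. Under the second, it equals $a^\alpha(1-(1+\ln R)/R)$, with $R=a/z\ge\Lambda$ and $a\ge\Lambda\mu$. Both functions of $R$ increase on $[1,\infty)$. Since $\alpha\ge1/2$,
$$D(q,p)\ge\mu^\alpha\min\Big\{\ln\Lambda-1+\frac1\Lambda,\ \sqrt\Lambda\Big(1-\frac{1+\ln\Lambda}\Lambda\Big)\Big\}.$$

After division by $\ln\Lambda$, both terms are continuous and positive on $[7/6,\infty)$, and they tend to $1$ and $\infty$ respectively. The minimum is therefore $\Omega(\ln\Lambda)$. Finally, $\ln\Lambda=\Omega(\ln B)$. ∎

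**Proof of Theorem 2.**

*Correctness.* A feasible point has $F_d(v(x))\ge0$ for every $d$, so an output of "infeasible" is correct. If $C_t$ is empty, then $\min_{q\in\Delta}\max_{s<t}\langle q,v(x_s)\rangle\ge-\varepsilon$. The minimax theorem gives convex weights $\beta_s$ with $\sum_s\beta_sv(x_s)\ge-\varepsilon$. By concavity, $x=\sum_s\beta_sx_s\in P$ satisfies $v(x)\ge-\varepsilon$.

*Progress.* A nonempty $C_t$ is convex and relatively open in $\Delta$, so it contains a vector with positive entries. If $p_t$ had a zero entry, the derivative of $\psi$ at $p_t$ towards that vector would be $-\infty$. Hence $p_t$ has positive entries.

Suppose that $C_{t+1}$ is nonempty. Then $v(x_t)$ is non-constant, since a constant answer would be nonnegative and would make $C_{t+1}$ empty. Also $\langle p_{t+1},v(x_t)\rangle\le-\varepsilon$, so Lemmas 4 and 5 apply with $p=p_t$ and $q=p_{t+1}$. As $p_{t+1}$ lies in the closure of $C_t$, the optimality of $p_t$ gives $\langle\nabla\psi(p_t),p_{t+1}-p_t\rangle\ge0$. Therefore
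$$\psi(p_{t+1})-\psi(p_t)\ge D(p_{t+1},p_t)\ge c\,\mu^\alpha\ln B .$$

On $\Delta$ we have $-n^{1-\alpha}/(\alpha(1-\alpha))\le\psi\le0$. The choice of $\alpha$ ensures $(n\mu)^{1-\alpha}\le e$. The number of calls is thus at most
$$1+\frac{(n\mu)^{1-\alpha}}{c\,\alpha(1-\alpha)\,\mu\ln B}=O\Big(1+\frac{\max\{2,\ln(n\mu)\}}{\mu\ln B}\Big).\tag{6}$$

*Part (a).* If $K\le M$, then $\mu=1/(2K)$ and $n/K\ge B\ge2$. Hence (6) is $O(K\log_B(n/K))$.

*Part (b).* For $B=2$ and $\varepsilon=0$ we have $\mu=3/(28n)$, so (6) is $O(n)$. The width was used only in Lemma 4. When $\varepsilon=0$, we may divide $v(x_t)$ by its norm before applying that lemma, so no width bound is needed.

For general $B$, partition $[n]$ into $n'=\lceil n/\lfloor B/2\rfloor\rceil\le4M$ nonempty groups $I_1,\dots,I_{n'}$ of size at most $\lfloor B/2\rfloor$. The functions $v'_j(x)=\min_{i\in I_j}v_i(x)$ are concave, and $v'(x)\ge0$ if and only if $v(x)\ge0$. Two groups together contain at most $B$ indices, which we pad to a $B$-tuple by repetition. A query on pairs for $v'$ is therefore a query on $[n]^B$ for $v$. Running FFC$(2,0)$ on $v'$ takes $O(n')=O(M)$ calls. ∎

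## Appendix B. Section 3: Generalized bounds for optimizing oracles

**Proof of Lemma 6.** Put $\theta=\tau-\delta/2$ and $B'=\lambda(B-1)$. Run the algorithm behind (4) on the slacks $v(x)-\theta\mathbf 1$, with budget $B'$, width $2$ and accuracy $\delta/2$. Its analysis uses only that each answer is valid for the corresponding query. After at most $U(B',4/\delta)$ valid answers, it outputs a point with $v(x)\ge\theta-\delta/2=\tau-\delta$.

We maintain a vector $y$, initially $y_0$, and stop as soon as $h(y)<\tau$. Given a query $d'$ on $[n]^{B'}$, define a query $d$ on $[n]^B$ as follows. Draw $S'\sim d'$ and split it into $\lambda$ blocks of length $B-1$. Keep one uniformly random block, and append one independent index drawn from $y$.

Fix $v$ and $S'$, and mark one block that contains a minimizer of $v$ over $S'$. If the marked block is kept, the new minimum is at most $\min_{i\in S'}v_i$. Otherwise it is at most the value at the appended index. Hence
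$$F_d(v)\le\frac1\lambda F_{d'}(v)+\Big(1-\frac1\lambda\Big)\langle y,v\rangle .\tag{7}$$

Let $(x,y')$ be the oracle's answer to $d$. If $F_{d'}(v(x))\ge\theta$, then $x$ is a valid answer to $d'$ for the shifted slacks, and we pass it on. Otherwise we say that the call *fails*. In that case (7), together with $h(y')=F_d(v(x))$ and $\langle y,v(x)\rangle\le h(y)$, gives
$$h(y')-\theta\le\Big(1-\frac1\lambda\Big)(h(y)-\theta).$$
We replace $y$ by $y'$, whose value is known, and attempt $d'$ again.

Calls are made only while $h(y)-\theta\ge\delta/2$. A $j$th failure therefore requires $e^{-(j-1)/\lambda}(h(y_0)-\theta)\ge\delta/2$, that is,
$$j\le1+\lambda\ln\big(1+2(h(y_0)-\tau)/\delta\big).$$
Adding the failed calls to the successful ones proves the lemma. ∎

**Proof of Theorem 7.** One arbitrary call provides $y_0$ with known value $h(y_0)\le1$. Lemma 6 with $\tau=0$ and $\delta=1/K$ then solves the instance, since $h(y)<0$ certifies infeasibility. It remains to choose $\lambda$. Write $G=\Phi_{\rm opt}$ and $B'=\lambda(B-1)$.

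*Case $K<\sqrt M$.* Let $W=BK\ln n$. Since $W\le n^2$, we have $G\ge K/2\ge2$. Also $BG=W/\ln W\ge\sqrt W$. Choose $\lambda=\lceil\sqrt G\rceil\ge2$. Then
$$(B')^4\ge G^2(B-1)\ge GB\ge\sqrt W,$$
so $\log_{B'}n\le8\ln n/\ln W$. By (4), $U(B',4K)=O(G)$. The remaining cost in Lemma 6 is at most
$$1+\lambda\ln(1+2K)\le1+2\sqrt G\ln(1+4G)=O(G).$$

*Case $K\ge\sqrt M$.* Let $\omega=\ln(eK/\sqrt M)\ge1$. If $\omega\ge M$, then $G=M$ and Theorem 2(b) applies. Otherwise $M>1$ and $G=\sqrt{M\omega}$, and we use two phases.

In the first phase, apply Lemma 6 with $\tau=\delta=1/\sqrt M$ and $\lambda=\lceil M^{1/4}\rceil\ge2$. Here $(B')^4\ge M(B-1)\ge n/2$ and $B'\ge2$, so $\log_{B'}n\le5$. The cost is
$$O\big(\sqrt M+M^{1/4}\ln(1+2\sqrt M)\big)=O(\sqrt M).$$
We obtain either a feasible point, in which case we are done, or a vector $y$ with $h(y)<1/\sqrt M$.

In the second phase, start from this $y$ and apply Lemma 6 with $\tau=0$, $\delta=1/K$ and $\lambda=\lceil\sqrt{M/\omega}\rceil\ge2$. By (4), the cost is
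$$O\big(1+M/\lambda+\lambda\ln(1+2K/\sqrt M)\big)=O(M/\lambda+\lambda\omega)=O(\sqrt{M\omega}).\qquad∎$$

## Appendix C. Section 4: Lower bounds

**Proof of Lemma 8.** Take $\rho=1$ and $v(x)=x$, and put
$$\ell=\lceil kL/2\rceil,\qquad\gamma=\frac1{2k},\qquad\kappa=\frac{4B}{kr}\le\frac\gamma2 .$$
Let $\sigma=1$ in part (a). In part (b), let $\sigma=1-\kappa/\gamma=1-8B/r$, and note that $\sigma\ge e^{-16B/r}$ because $8B/r\le1/2$.

*The random forest.* Take $k$ complete $r$-ary trees of depth $L$, and identify their leaves with distinct elements of $[n]$. Place a token at each root. For $j=1,\dots,\ell$, choose uniformly a token that is not at a leaf, and move it to a uniformly random child. Let $E_j$ be the set of leaves in the subtree rooted at its new position.

Before step $j$, fewer than $kL/2$ moves have been made, so more than $k/2$ tokens can still move. Given $E_1,\dots,E_{j-1}$, the set $E_j$ is therefore uniform over more than $kr/2$ pairwise disjoint sets. For a fixed query $d$, the hitting probabilities of disjoint sets sum to at most $B$. The conditional mean of $\mathrm{hit}_d(E_j)$ is thus at most $2B/(kr)=\kappa/2$, and Markov's inequality gives
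$$\Pr\big[\mathrm{hit}_d(E_j)>\kappa\ \big|\ E_1,\dots,E_{j-1}\big]\le\tfrac12 .\tag{8}$$

*The two instances.* Define
$$z_j=\sigma^{j-1}(\gamma\mathbf 1-\mathbf 1_{E_j}),\qquad P_0=\mathrm{conv}\{z_1,\dots,z_\ell\},\qquad P_1=\mathrm{conv}\{0,z_1,\dots,z_\ell\}.$$
Both polytopes lie in $[-1,1]^n$, and $P_1$ is feasible.

Choose one leaf in the subtree of each token's final position, and let $q^*$ be uniform on these $k$ leaves. Each $E_j$ contains exactly one of them, so $\langle q^*,z_j\rangle=-\sigma^{j-1}/(2k)$. Since $\ell-1<kL/2$, the hypothesis on $K$ in either part implies
$$\min_ix_i\le\langle q^*,x\rangle\le-\frac{\sigma^{\ell-1}}{2k}<-\varepsilon\qquad\text{for all }x\in P_0 .$$
The only correct output for $P_0$ is therefore "infeasible", and this output is wrong for $P_1$.

*The oracle.* Let $s(d)$ be the least $j\le\ell$ with $\mathrm{hit}_d(E_j)\le\kappa$. If there is no such $j$, set $s(d)=\ell+1$ and let each instance give any valid answer. Now suppose that $s=s(d)\le\ell$. Then
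$$F_d(z_s)=\sigma^{s-1}\big(\gamma-\mathrm{hit}_d(E_s)\big)\ge\sigma^{s-1}(\gamma-\kappa)>0 .$$

In part (a), the oracle returns $z_s$.

In part (b), it returns a saddle point $(x,y)$ of $\langle y,x\rangle$ on $\mathrm{conv}\{z_1,\dots,z_s\}\times Q_d$, selected by a fixed rule from $d,z_1,\dots,z_s$. Its value satisfies
$$F_d(x)=\max_{j\le s}\langle y,z_j\rangle\ge F_d(z_s)\ge\sigma^s\gamma .$$
Every $j>s$ has $\langle y,z_j\rangle\le\sigma^{j-1}\gamma\le\sigma^s\gamma$, and the origin has value $0$. Hence $h(y)=F_d(x)$ for both $P_0$ and $P_1$.

In each part, then, the answer is valid for both instances and depends only on $d$ and $E_1,\dots,E_s$.

*Each call reveals little.* Fix the algorithm's random choices and run it on $P_0$. We may assume that it makes exactly $T$ queries $d_1,\dots,d_T$. Let $J_0=0$ and $J_t=\max\{s(d_1),\dots,s(d_t)\}$.

We claim that for $j\le\ell$, the sets $E_1,\dots,E_j$ determine whether $J_t\le j$, and that on this event they determine the first $t$ answers. This follows by induction on $t$. On the event $J_{t-1}\le j$, these sets determine $d_t$. They then determine whether $s(d_t)\le j$, and if so they determine the answer.

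In particular, the event $J_t=j$ is determined by $E_1,\dots,E_j$. Condition on values of these sets for which $J_t=j$. The query $d_{t+1}$ is now fixed. For $i\ge0$, the event $J_{t+1}>j+i$ requires that $j+i\le\ell$ and that each of $E_{j+1},\dots,E_{j+i}$ has hitting probability greater than $\kappa$. Applying (8) successively bounds its probability by $2^{-i}$.

The increment is zero when $J_t=\ell+1$, so in all cases $\mathbb E[J_{t+1}-J_t]\le\sum_{i\ge0}2^{-i}=2$. Markov's inequality gives
$$\Pr[J_T=\ell+1]\le\frac{2T}{\ell+1}.$$

If $J_T\le\ell$, the runs on $P_0$ and $P_1$ coincide, so at most one of them is correct. Averaging over the forest and the algorithm's random choices, success probability $2/3$ on every instance requires
$$\frac43\le1+\frac{2T}{\ell+1}.$$
Hence $T\ge(\ell+1)/6\ge kL/12$. ∎

**Proof of Theorem 9.** With either oracle, at least one call is needed to distinguish $P=\{-\mathbf 1\}$ from $P=\{0\}$. This handles every case in which the claimed rate is bounded by an absolute constant.

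*Bounded oracles.* Let $\bar K=\min\{K,M\}$, so that $\Phi=\bar K\log_B(n/\bar K)$. If $M<16$, then $\Phi\le16\log_B(16B)\le80$. Otherwise take
$$k=\lceil\bar K/32\rceil,\qquad r=16B,\qquad L=\lfloor\log_r(n/k)\rfloor .$$
Either $k=1$ or $k\le\bar K/16$. In both cases $2k<\bar K\le K$ and $k\le M/16$, and the latter implies $L\ge1$. Since $r\le B^5$,
$$L\ge\tfrac12\log_r(n/k)\ge\tfrac1{10}\log_B(n/\bar K).$$
Lemma 8(a) gives $T^*=\Omega(\Phi)$.

*Optimizing oracles, trees of depth one.* For an integer $1\le k\le M/16$, take $L=1$ and $r=\lfloor n/k\rfloor\ge\max\{16B,\,n/(2k)\}$. Lemma 8(b) shows that
$$K>2k\,e^{16k^2/M}\quad\Longrightarrow\quad T^*_{\rm opt}\ge k/12 .\tag{9}$$

*Optimizing oracles, $K\ge\sqrt M$.* We may assume that $\Phi_{\rm opt}\ge16$. Take $k=\lfloor\Phi_{\rm opt}/16\rfloor\le M/16$. The hypothesis of (9) is immediate if $K=\infty$. Otherwise let $\omega=\ln(eK/\sqrt M)$. Using $k\le\sqrt{M\omega}/16$ and $\sqrt\omega\le e^{\omega/2}$, we get
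$$2k\,e^{16k^2/M}\le\tfrac18\sqrt M\,e^{9\omega/16}<\sqrt M\,e^{\omega-1}=K .$$
Hence $T^*_{\rm opt}=\Omega(\Phi_{\rm opt})$.

*Optimizing oracles, $K<\sqrt M$.* First, $T^*_{\rm opt}=\Omega(K)$. For $K<16$ this is the one-call bound, and for $K\ge16$ it follows from (9) with $k=\lfloor K/16\rfloor$.

Now let $W=BK\ln n$ and take
$$k=\lfloor K/4\rfloor\ge K/8,\qquad r=16Bk\lceil\ln n\rceil,\qquad L=\lfloor\log_r(n/k)\rfloor .$$
Since $n>BK^2\ge32$, we have $k\le\sqrt n$ and $r\le8W\le W^2$. Therefore
$$\log_r(n/k)\ge\frac{\ln n}{4\ln W}=\frac{\Phi_{\rm opt}}{4K}.$$

If $L=0$, then $\Phi_{\rm opt}\le4K$, and the bound $\Omega(K)$ suffices. If $L\ge1$, then $L\ge\Phi_{\rm opt}/(8K)$. Moreover $L\le\ln n$ gives $8BkL/r\le1/2$, so $2k\exp(8BkL/r)<4k\le K$. Lemma 8(b) now yields
$$T^*_{\rm opt}\ge\frac{kL}{12}\ge\frac{\Phi_{\rm opt}}{768}.\qquad∎$$
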